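# A Short Proof of the Coverage Guarantees for Empirical-Likelihood Intervals under Simulation Input Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the coverage guarantees of Lam and Qian for their optimization-based confidence intervals under nonparametric input uncertainty. A deterministic inequality locates the optimal values of the programs, and a change of measure linearizes the performance measure uniformly over the feasible set. Together they replace the empirical likelihood limit theory and the all-orders expansion of the original argument. The proof covers all three procedures and needs only two moments of the simulation output instead of eight.

## 1. Introduction

The input distributions of a stochastic simulation are usually estimated from finitely many observations. A confidence interval (CI) for the expected output must then allow for two errors, one from the data and one from the Monte Carlo runs. The bootstrap and the delta method are the customary tools for this task.

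Lam and Qian (2017) proposed an alternative based on optimization. It estimates the influence function by simulation, optimizes the resulting linear function over an empirical likelihood (EL) neighborhood of the data, and simulates again under the optimal weights. Their main result, stated as their Theorems 1–3, gives the asymptotic coverage of three versions of this procedure. Its proof develops a multi-sample EL theorem from the Karush–Kuhn–Tucker (KKT) conditions and bounds the terms of every order in a signed-measure expansion of the performance measure.

This paper proves the same result without either ingredient. The argument rests on three observations.

1. After rescaling, the maximum of a linear function $\langle v,\cdot\rangle$ over the EL neighborhood is within $z^2\|v\|_\infty$ of $z\|v\|_2$, where $z$ is the normal critical value. This holds for every $v$, so it applies directly to the simulated influence function.
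2. Reweighting the data multiplies the probability of a simulation run by a product of independent factors. Linearizing this product linearizes the performance measure, whatever the simulation logic.
3. Once the additive part of the output is removed, two runs are uncorrelated unless their draws contain at least two repetitions. This controls both the empirical performance measure and its gradient.

We use no result of Lam and Qian. Beyond elementary inequalities, we need only the law of large numbers, the central limit and Berry–Esseen theorems for i.i.d. variables, and basic facts on weak convergence.

Section 2 discusses earlier work. Section 3 describes the procedures and states the theorem. Section 4 presents the steps of the argument and compares it with the original, and Section 5 concludes. Complete proofs are in the Appendix.

## 2. Related Literature

Three lines of work are relevant. The first concerns the problem itself. Barton and Schruben (2001) treat input uncertainty by resampling, and Cheng and Holland (1997) by the delta method. The procedures and guarantees studied here are due to Lam and Qian (2017), and theirs is the only earlier proof of these guarantees that we know. Gonzalez et al. (2024) use related linearizations and ambiguity sets to compare several simulated systems.

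The second concerns EL (Owen 1988, 2001) and worst-case expectations over divergence balls. Duchi et al. (2016) derive the EL theorem from an expansion of the worst-case mean, and we adopt this strategy; see also Lam (2016). Their expansion for a mean is asymptotic and concerns a single stationary sample. The closest precedent for our Proposition 1 is Theorem 1 of Duchi and Namkoong (2016), a deterministic two-sided bound for the $\chi^2$ ball based on the Cauchy–Schwarz inequality. Talebi and Maillard (2018) give upper bounds of a similar shape for the Kullback–Leibler divergence. He and Lam (2021) obtain higher-order expansions for smooth functionals of one sample, including $V$-statistics, through the KKT conditions. These results do not treat the simulation errors in the procedures considered here.

The third supplies our tools. Splitting off the additive part of a kernel and counting coincident indices go back to Hoeffding (1948). Likelihood ratios are a standard device in gradient estimation (Glynn 1990), and the covariance form of the influence function appears in Efron (2014) and in Lam and Qian (2017). Our bounds on $x-\log(1+x)$ are familiar from the theory of self-concordant functions (Nesterov 2018). From Lam and Qian's proof we keep the use of an $\ell_2$ bound on the weights and the conditional Berry–Esseen argument for the final simulation runs.

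## 3. Optimization-based Confidence Intervals

### 3.1. Problem Setting

There are $m$ unknown input distributions $P_1,\dots,P_m$. One simulation run uses $T_i$ variates from $P_i$, where $m$ and the $T_i$ are fixed. We list all $T=\sum_iT_i$ variates as $\mathbf X=(X(1),\dots,X(T))$. They are independent, and $X(t)$ has distribution $P_{i(t)}$. For a measurable real function $h$, the target and the output variance are
$$Z^*=\mathbb E\,h(\mathbf X),\qquad \sigma^2=\operatorname{Var}h(\mathbf X).$$

The data are independent observations $X_{i,j}\sim P_i$, $j=1,\dots,n_i$, and $n=\frac1m\sum_in_i$ is the average sample size. We call $a=(i,j)$ the *label* of the observation $X_a$. Let $A_i$ be the set of labels of sample $i$, and let $A=\bigcup_iA_i$.

A run driven by the data selects labels
$$J=(J_1,\dots,J_T)\in\mathcal J:=A_{i(1)}\times\cdots\times A_{i(T)}$$
and returns $h(X_J)$, where $X_J=(X_{J_1},\dots,X_{J_T})$. Let $w=(w_a)_{a\in A}$ be weights that form a probability vector on each $A_i$. A run *under $w$* draws the $J_t$ independently with these probabilities.

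Fix $\alpha\in(0,1)$ and put $z=\Phi^{-1}(1-\alpha/2)$, where $\Phi$ is the standard normal distribution function. Thus $z^2$ is the $1-\alpha$ quantile of $\chi^2_1$.

### 3.2. The Procedures

The basic (BEL), evaluation-adjusted (EEL) and fully adjusted (FEL) procedures of Lam and Qian differ only in their output.

**Step 1 (influence function estimation).** Make $R_1$ independent runs $J^1,\dots,J^{R_1}$ under the uniform weights $w_{i,j}=1/n_i$. Let $H_r=h(X_{J^r})$, with sample mean $\bar H$ and sample variance $\hat\sigma^2$. Set
$$\hat G_{i,j}=\frac1{R_1}\sum_{r=1}^{R_1}(H_r-\bar H)\Big(n_i\,\#\{t:J^r_t=(i,j)\}-T_i\Big).$$

**Step 2 (optimization).** Let $w^-$ minimize and $w^+$ maximize $\sum_{i,j}\hat G_{i,j}w_{i,j}$ over the weights satisfying
$$-2\sum_{i,j}\log(n_iw_{i,j})\le z^2. \tag{1}$$
Any measurable choice of optimal solutions is allowed.

**Step 3 (evaluation).** Make $R_2$ runs under $w^-$ and $R_2$ runs under $w^+$, all independently. Let $\hat Z^\pm$ and $\hat\sigma_\pm^2$ be the sample means and variances of the outputs. Return
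$$[\mathscr L,\mathscr U]=[\hat Z^--z\Delta_-,\ \hat Z^++z\Delta_+],$$
where
$$\Delta_\pm=\begin{cases}0&\text{for BEL},\\[2pt] \hat\sigma_\pm/\sqrt{R_2}&\text{for EEL},\\[2pt] \sqrt{\hat\sigma_I^2+\hat\sigma_\pm^2/R_2}-\hat\sigma_I&\text{for FEL},\end{cases}
\qquad
\hat\sigma_I^2=\max\Big\{\sum_{i,j}\frac{\hat G_{i,j}^2}{n_i^2}-\frac{T\hat\sigma^2}{R_1},\,0\Big\}.$$

All sample variances are the unbiased ones. Lam and Qian write the count in Step 1 through indicators that a variate equals $X_{i,j}$. If the data have ties, such an indicator is understood to mean that observation $(i,j)$ was drawn. This is the reading that gives the identity $\sum_j\hat G_{i,j}=0$ used in their analysis.

### 3.3. Statistical Guarantees

The influence function of input model $i$ is
$$G_i=\sum_{t:\,i(t)=i}h_t,\qquad\text{where } h_t(x)=\mathbb E[h(\mathbf X)\mid X(t)=x]-Z^*.$$

**Assumption 1.** There is a constant $c>0$ such that $n_i\ge cn$ for all $i$.

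**Assumption 2.** $\operatorname{Var}G_i(X_{i,1})>0$ for some $i$.

**Assumption 3.** $\mathbb E\,h(X_J)^2<\infty$ for every fixed label vector $J$, including those with repeated labels.

Since $n_i\le mn$ always holds, Assumptions 1 and 2 are those of Lam and Qian. Assumption 3 is theirs with the exponent $8$ lowered to $2$.

The law of $X_J$ depends only on which entries of $J$ coincide. Hence only finitely many laws occur, and $\mathbb E\,h(X_J)^2\le M$ for a constant $M$ independent of $J$ and $n$. The assumptions also imply that $\sigma>0$ and that the input-induced variance
$$\sigma_I^2=\sum_{i=1}^m\frac{\operatorname{Var}G_i(X_{i,1})}{n_i}$$
lies between two positive multiples of $1/n$.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $n\to\infty$, $R_1/n\to\infty$ and $R_2\to\infty$. Write $C_n=P(\mathscr L\le Z^*\le\mathscr U)$, the probability being over both the data and the simulation.*

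*(a) If $R_2/n\to\infty$, then $C_n\to1-\alpha$ for each of BEL, EEL and FEL.*

*(b) For EEL, with $\tilde\alpha$ defined by $1-\tilde\alpha/2=\Phi(\sqrt2\,z)$,*
$$1-\alpha\le\liminf C_n\le\limsup C_n\le1-\tilde\alpha+\tilde\alpha^2/4.$$

*(c) For FEL,*
$$1-\alpha\le\liminf C_n\le\limsup C_n\le1-\alpha+\alpha^2/4.$$

This contains Theorems 1, 2 and 3 of Lam and Qian (2017). Besides weakening the moment assumption, it drops their condition in (b) and (c) that $R_2/n$ be bounded.

## 4. Theory behind the Guarantees

Section 4.1 treats the optimization deterministically, and Section 4.2 linearizes the performance measure. Sections 4.3–4.5 then handle the randomness of the data, of Step 1 and of Step 3 in turn.

### 4.1. A Euclidean View of the Constraint

Write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms. Let $\mathcal V\subset\mathbb R^A$ be the subspace of vectors whose entries sum to zero on each $A_i$. We parametrize the weights by $u\in\mathcal V$ through $w_{i,j}=(1+u_{i,j})/n_i$. Since $\sum_au_a=0$, constraint (1) says that $u$ lies in the compact convex set
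$$B=\Big\{u\in\mathcal V:\ u_a>-1\text{ for all }a,\ \ \sum_a\varphi(u_a)\le z^2\Big\},\qquad\varphi(x)=2\big(x-\log(1+x)\big).$$

**Proposition 1.** *For every $v\in\mathcal V$,*
$$\Big|\max_{u\in B}\langle v,u\rangle-z\|v\|\Big|\le z^2\|v\|_\infty .$$
*Moreover, every $u\in B$ satisfies $\|u\|\le K:=z+z^2$.*

Thus $B$ acts like a ball of radius $z$ in every direction that has no dominant coordinate. The number of samples enters only through the subspace $\mathcal V$, which explains why one degree of freedom is right for every $m$.

### 4.2. Linearization by Change of Measure

Let $\mathbb E_u$ denote expectation over one run $J$ under the weights given by $u$, with the data held fixed. Put $Z(u)=\mathbb E_u\,h(X_J)$. Then
$$Z(u)=\mathbb E_0\Big[h(X_J)\prod_{t=1}^T(1+u_{J_t})\Big]. \tag{2}$$

Let $e_a$ be the coordinate vectors of $\mathbb R^A$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$, which subtracts the mean within each $A_i$. Define
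$$D(J)=\sum_{t=1}^T\Pi e_{J_t},\qquad g=\mathbb E_0\big[h(X_J)D(J)\big]\in\mathcal V.$$
The $(i,j)$ entry of $D(J)$ is $\#\{t:J_t=(i,j)\}-T_i/n_i$. Note that $\|D(J)\|\le T$ and $\mathbb E_0\,\Pi e_{J_t}=0$. The linear part of the product in (2) is $\sum_tu_{J_t}=\langle D(J),u\rangle$, and the higher-order part is negligible:

**Proposition 2.** *Under Assumptions 1 and 3,*
$$\sup_{u\in B}\big|Z(u)-Z(0)-\langle g,u\rangle\big|=O_p(1/n).$$

### 4.3. Effect of the Input Data

Propositions 1 and 2 leave three quantities to identify: $Z(0)$, $\|g\|$ and $\|g\|_\infty$. Let $\bar G_i=\frac1{n_i}\sum_jG_i(X_{i,j})$.

**Proposition 3.** *Under Assumptions 1 and 3,*
$$Z(0)=Z^*+\sum_i\bar G_i+O_p(1/n),\qquad\|g\|=\sigma_I+o_p(n^{-1/2}),\qquad\|g\|_\infty=o_p(n^{-1/2}).$$
*If Assumption 2 also holds, then $W_n:=\sum_i\bar G_i/\sigma_I\Rightarrow\mathcal N(0,1)$.*

We do not need an EL theorem, but one follows at this point. Let $\mathcal R(\mu)$ be the maximum of $\prod_{i,j}n_iw_{i,j}$ over the weights under which the expected output is $\mu$, or zero if there are none.

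**Corollary 1.** *Under Assumptions 1–3, $-2\log\mathcal R(Z^*)\Rightarrow\chi_1^2$.*

The case $T_i=1$, $h(x)=x_1+\dots+x_m$ is the sum-of-means theorem of Lam and Qian (their Theorem 4).

### 4.4. Estimating the Influence Function

Put $\hat g_{i,j}=\hat G_{i,j}/n_i$, so that
$$\hat g=\frac1{R_1}\sum_{r=1}^{R_1}(H_r-\bar H)D(J^r)\in\mathcal V. \tag{3}$$
The objective of Step 2 equals $\langle\hat g,u\rangle$. Its minimizer $u^-$ and maximizer $u^+$ over $B$ correspond to $w^-$ and $w^+$. Because $\|D\|\le T$, the error $\|\hat g-g\|$ is of order $R_1^{-1/2}$ regardless of the dimension. This leads to the following result.

**Proposition 4.** *Under Assumptions 1–3, if $R_1/n\to\infty$, then*
$$Z(u^\pm)=Z^*+\sigma_I\big(W_n\pm z+o_p(1)\big),\qquad\hat\sigma_I=\sigma_I\big(1+o_p(1)\big).$$

### 4.5. Evaluation of the CI Bounds

It remains to describe the errors $\xi^\pm=\sqrt{R_2}\,\big(\hat Z^\pm-Z(u^\pm)\big)$ of Step 3. Let $W,N^-,N^+$ be independent standard normal variables.

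**Proposition 5.** *Under Assumptions 1–3, if $R_2\to\infty$, then*
$$(W_n,\xi^-,\xi^+,\hat\sigma_-,\hat\sigma_+)\Rightarrow(W,\sigma N^-,\sigma N^+,\sigma,\sigma).$$

Propositions 4 and 5 reduce the coverage to the probability that two Gaussian events both occur. The union bound gives the lower bounds in Theorem 1. The two events are negatively correlated, which gives the upper bounds.

### 4.6. Comparison with the Original Proof

| Task | Lam and Qian (2017) | This paper |
|---|---|---|
| Locating the optimal values | Multi-sample EL theorem via Slater's condition and multiplier asymptotics, repeated at shifted means | One deterministic inequality |
| Linearizing | Expansion in three measures, with a combinatorial bound for each order | Cauchy–Schwarz applied to (2), and one count of repeated labels |
| Consistency of the empirical influence function | A further analysis of the same kind | The same count |
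| Error of Step 1 | Entrywise variance of a sample covariance | The bound $\lVert D\rVert\le T$ |
| Coverage | Separate arguments for the three procedures | One limit formula |

## 5. Conclusion

The coverage guarantees of the three procedures follow from elementary estimates of the feasible set and of the sampling errors, together with the central limit theorem. The multi-sample EL theorem becomes a consequence of these estimates. The argument also shows that second moments suffice, and that EEL and FEL are valid however $R_2$ tends to infinity.

# Appendix: Proofs of Statements

Limits are taken along an arbitrary sequence of sample and simulation sizes with $n\to\infty$ that satisfies the stated conditions. Implied constants do not depend on these sizes or on $u\in B$. The symbols $\mathbb E$ and $P$ without a subscript refer to all the randomness.

## A.1. Proof of the Result in Section 4.1

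*Proof of Proposition 1.* The identity $\varphi(x)=x^2\int_0^1\frac{2s}{1+sx}\,ds$ gives
$$\varphi(x)\ge\frac{x^2}{1+|x|}\quad(x>-1),\qquad\varphi(x)\le\frac{x^2}{1-|x|}\quad(|x|<1).$$

Let $u\in B$ and $S=\sum_a|v_au_a|$. By Cauchy–Schwarz and the first bound,
$$S^2\le\sum_a\frac{u_a^2}{1+|u_a|}\cdot\sum_av_a^2(1+|u_a|)\le z^2\|v\|^2+z^2\|v\|_\infty S.$$
Hence $\langle v,u\rangle\le S\le z\|v\|+z^2\|v\|_\infty$. Taking $v=u$ gives $\|u\|\le z+z^2$.

For the lower bound we may assume $v\ne0$. Put $d=\|v\|+z\|v\|_\infty$ and $u=zv/d\in\mathcal V$. Then $1-\|u\|_\infty=\|v\|/d>0$, and the second bound gives
$$\sum_a\varphi(u_a)\le\frac{\|u\|^2}{1-\|u\|_\infty}=\frac{z^2\|v\|}{d}\le z^2.$$
So $u\in B$, and $\langle v,u\rangle=z\|v\|^2/d\ge z\|v\|-z^2\|v\|_\infty$. ∎

## A.2. Proof of the Result in Section 4.2

*Proof of Proposition 2.* Expand the product in (2) as
$$\prod_t(1+u_{J_t})=1+\langle D(J),u\rangle+Q_u,\qquad Q_u=\sum_{\substack{I\subseteq\{1,\dots,T\}\\|I|\ge2}}\ \prod_{t\in I}u_{J_t}.$$
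Under $\mathbb E_0$ the $u_{J_t}$ are independent, and $\mathbb E_0u_{J_t}^2\le K^2/(cn)$ for $u\in B$. Each of the fewer than $2^T$ products in $Q_u$ therefore has second moment $O(n^{-2})$, and so does $Q_u$. By Cauchy–Schwarz,
$$\sup_{u\in B}|Z(u)-Z(0)-\langle g,u\rangle|=\sup_{u\in B}\big|\mathbb E_0[h(X_J)Q_u]\big|\le O(1/n)\,\big(\mathbb E_0h(X_J)^2\big)^{1/2}.$$
The last factor is $O_p(1)$, because its square has expectation at most $M$. ∎

## A.3. Proofs of the Results in Section 4.3

*Proof of Proposition 3.* Define $\rho$ and $\gamma\in\mathbb R^A$ by
$$h(x_1,\dots,x_T)=Z^*+\sum_th_t(x_t)+\rho(x_1,\dots,x_T),\qquad\gamma_{i,j}=G_i(X_{i,j})/n_i.$$
Substitute this decomposition into $Z(0)$ and $g$. The labels are independent and $\mathbb E_0\Pi e_{J_s}=0$. Hence the constant $Z^*$ contributes nothing to $g$, and $\mathbb E_0[h_t(X_{J_t})D(J)]=\Pi\,\mathbb E_0[h_t(X_{J_t})e_{J_t}]$. Summing over $t$ gives
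$$Z(0)=Z^*+\sum_i\bar G_i+\mathbb E_0\,\rho(X_J),\qquad g=\Pi\gamma+\mathbb E_0[\rho(X_J)D(J)]. \tag{4}$$

**Step one: the remainders in (4) are $O_p(1/n)$.** Each $h_t$ is centered and square integrable under $P_{i(t)}$. So $\mathbb E[\rho(\mathbf X)\mid X(t)]=0$ for every $t$. Also, by Assumption 3 and Cauchy–Schwarz, the numbers
$$\beta(J,J')=\mathbb E[\rho(X_J)\rho(X_{J'})],\qquad J,J'\in\mathcal J\text{ fixed},$$
are bounded by a constant.

Suppose the $2T$ entries of $(J,J')$ include at least $2T-1$ distinct labels. Then one of the two vectors, say $J$, has distinct entries and shares at most one label with the other. So $X_J$ has the law of $\mathbf X$, and conditioning on $X_{J'}$ amounts to conditioning on at most one of its coordinates. Hence $\mathbb E[\rho(X_J)\mid X_{J'}]=0$ and $\beta(J,J')=0$.

The remaining pairs form a fraction $O(n^{-2})$ of $\mathcal J^2$. Indeed, draw the $2T$ labels uniformly one at a time. Given the past, each repeats an earlier label with probability at most $2T/(cn)$. Two repetitions therefore occur with probability at most $\binom{2T}2\big(2T/(cn)\big)^2$.

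Consequently, for $F\equiv1$ and for $F=D$, both bounded in norm by $T$,
$$\mathbb E\big\|\mathbb E_0[\rho(X_J)F(J)]\big\|^2=\frac1{|\mathcal J|^2}\sum_{J,J'}\beta(J,J')\langle F(J),F(J')\rangle=O(n^{-2}).$$
In particular, the expansion of $Z(0)$ holds.

**Step two: the leading terms.** We have $\mathbb E\|\gamma-\Pi\gamma\|^2=\sum_i\mathbb E\bar G_i^2/n_i=O(n^{-2})$. With (4), this gives $\|g-\gamma\|=O_p(1/n)$, so it suffices to prove the two norm statements for $\gamma$.

The law of large numbers in each sample gives $\|\gamma\|^2=\sigma_I^2+o_p(1/n)$, and hence $\|\gamma\|=\sigma_I+o_p(n^{-1/2})$. For every $\varepsilon>0$, square integrability of the $G_i$ gives
$$P\big(\|\gamma\|_\infty>\varepsilon n^{-1/2}\big)\le\sum_in_i\,P\big(|G_i(X_{i,1})|>\varepsilon c\sqrt n\big)\to0.$$

Finally, every subsequence has a further subsequence on which all the ratios $n_i/n$ converge. Along it, $n\sigma_I^2$ has a positive limit under Assumption 2, and the central limit theorem for the $m$ independent samples gives $W_n\Rightarrow\mathcal N(0,1)$. ∎

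*Proof of Corollary 1.* The event $\{-2\log\mathcal R(Z^*)\le z^2\}$ is the event $\{Z^*\in Z(B)\}$. Since $Z$ is continuous and $B$ is compact and convex, $Z(B)$ is a closed interval. By Propositions 1–3, its endpoints are $Z^*+\sigma_I(W_n\pm z+o_p(1))$. The probability of the event thus tends to $P(|W|\le z)$, and $z>0$ is arbitrary. ∎

## A.4. Proof of the Result in Section 4.4

*Proof of Proposition 4.* Let $\bar D$ be the average of the $D(J^r)$. By (3),
$$\hat g-g=\Big(\frac1{R_1}\sum_rH_rD(J^r)-g\Big)-\bar H\bar D.$$
Given the data, the term in parentheses and $\bar D$ are averages of $R_1$ centered i.i.d. vectors. Since $\|D\|\le T$, their expected squared norms are at most $T^2M/R_1$ and $T^2/R_1$. Also $\mathbb E\bar H^2\le M$. Therefore
$$\|\hat g-g\|=O_p(R_1^{-1/2})=o_p(n^{-1/2}).$$
By Proposition 3, $\|\hat g\|=\sigma_I+o_p(n^{-1/2})$ and $\|\hat g\|_\infty=o_p(n^{-1/2})$.

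Now use Proposition 2 and $\|u^\pm\|\le K$, then Proposition 1 with $v=\pm\hat g$, and then Proposition 3:
$$\begin{aligned}
Z(u^\pm)&=Z(0)+\langle\hat g,u^\pm\rangle+o_p(n^{-1/2})\\
&=Z(0)\pm z\|\hat g\|+o_p(n^{-1/2})\\
&=Z^*+\sigma_I(W_n\pm z)+o_p(n^{-1/2}).
\end{aligned}$$
Since $\mathbb E\hat\sigma^2\le M$, we also have
$$\hat\sigma_I^2=\max\{\|\hat g\|^2-T\hat\sigma^2/R_1,\,0\}=\sigma_I^2+o_p(1/n).$$
Both claims follow because $\sigma_I^2$ has exact order $1/n$. ∎

## A.5. Proof of the Result in Section 4.5

We use two textbook facts.

- *Berry–Esseen* (Durrett 2010, Theorem 3.4.9). Consider $R$ i.i.d. variables that have variance $\tau^2>0$ and lie within $b$ of their mean. The distribution function of their standardized sum is uniformly within $3b/(\tau\sqrt R)$ of $\Phi$.
- *Approximation* (Billingsley 1999, Theorem 3.2). Suppose random vectors satisfy $V_{n,k}\Rightarrow V^{(k)}$ for each $k$, $V^{(k)}\Rightarrow V$, and $\lim_k\limsup_n\mathbb E\|V_n-V_{n,k}\|^2=0$. Then $V_n\Rightarrow V$.

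*Proof of Proposition 5.* For a function $f$, define $\xi^\pm(f)$ and $\hat\sigma_\pm(f)$ like $\xi^\pm$ and $\hat\sigma_\pm$, using the same weights and the same Step 3 runs, but with $f$ as the output function. Put
$$V_n(f)=\big(W_n,\xi^-(f),\xi^+(f),\hat\sigma_-(f),\hat\sigma_+(f)\big).$$

**Step one: bounded outputs.** Let $f$ be bounded, with $\sigma_f^2=\operatorname{Var}f(\mathbf X)>0$. Proposition 2 and the displayed part of Proposition 3 apply with $f$ or $f^2$ in place of $h$. Together with $\|u\|\le K$, they give
$$\sup_{u\in B}\big|\mathbb E_uf(X_J)^\ell-\mathbb Ef(\mathbf X)^\ell\big|=O_p(n^{-1/2}),\qquad\ell=1,2.$$
So the variance of $f(X_J)$ under $u^\pm$ tends to $\sigma_f^2$ in probability.

Condition on the data and Step 1. This fixes $W_n$ and $u^\pm$, and makes the two sets of runs independent i.i.d. samples. Chebyshev's inequality for the sample means of $f$ and $f^2$ gives $\hat\sigma_\pm(f)\to\sigma_f$ in probability. By Berry–Esseen, the conditional distribution functions $F_n^\pm$ of $\xi^\pm(f)$ satisfy $F_n^\pm(y)\to\Phi(y/\sigma_f)$ in probability. Bounded convergence then yields
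$$\begin{aligned}
P\big(W_n\le x,\ \xi^-(f)\le y,\ \xi^+(f)\le y'\big)&=\mathbb E\big[\mathbf 1\{W_n\le x\}F_n^-(y)F_n^+(y')\big]\\
&\to\Phi(x)\,\Phi(y/\sigma_f)\,\Phi(y'/\sigma_f).
\end{aligned}$$
Thus $V_n(f)\Rightarrow(W,\sigma_fN^-,\sigma_fN^+,\sigma_f,\sigma_f)$.

**Step two: truncation.** Let $f_k=h\mathbf 1\{|h|\le k\}$ and $r_k=h-f_k$. Then $\sigma_{f_k}\to\sigma>0$, so Step one applies to $f_k$ for large $k$.

The map $f\mapsto\xi^\pm(f)$ is linear, and $f\mapsto\hat\sigma_\pm(f)$ is a seminorm. Both $\xi^\pm(r_k)^2$ and $\hat\sigma_\pm(r_k)^2$ have conditional mean equal to the variance of $r_k(X_J)$ under $u^\pm$. This variance is at most $(1+K)^T\,\mathbb E_0r_k(X_J)^2$, because the product in (2) is at most $(1+K)^T$. Hence
$$\mathbb E\|V_n(h)-V_n(f_k)\|^2\le4(1+K)^T\max_{J\in\mathcal J}\mathbb E\,r_k(X_J)^2.$$
Only finitely many laws of $X_J$ occur. By Assumption 3, the right side therefore tends to zero as $k\to\infty$, uniformly in $n$. The approximation fact completes the proof. ∎

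## A.6. Proof of Theorem 1

Put
$$s_n^2=\sigma_I^2+\frac{\sigma^2}{R_2},\qquad p_n=\frac{\sigma_I}{s_n},\qquad q_n=\frac{\sigma}{s_n\sqrt{R_2}}.$$
Since $p_n^2+q_n^2=1$, every subsequence has a further subsequence on which $(p_n,q_n)$ converges. It therefore suffices to prove the theorem when $(p_n,q_n)\to(p,q)$, where $p,q\ge0$ and $p^2+q^2=1$.

By the consistency of $\hat\sigma_I$ and $\hat\sigma_\pm$, the ratios $(\sigma_I+\Delta_\pm)/s_n$ converge in probability to
$$\kappa=p\ \text{ for BEL},\qquad\kappa=p+q\ \text{ for EEL},\qquad\kappa=1\ \text{ for FEL}.$$
Since $\hat Z^\pm=Z(u^\pm)+\xi^\pm/\sqrt{R_2}$, Propositions 4 and 5 give
$$\Big(\frac{\mathscr L-Z^*}{s_n},\frac{\mathscr U-Z^*}{s_n}\Big)\Rightarrow(Y^--\kappa z,\ Y^++\kappa z),\qquad Y^\pm=pW+qN^\pm.$$
Each $Y^\pm$ is standard normal and so has no atoms. Hence
$$C_n\to C:=P(Y^-\le\kappa z,\ Y^+\ge-\kappa z).$$

The union bound gives $C\ge2\Phi(\kappa z)-1$. Equality holds when $q=0$, since then $Y^-=Y^+$.

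Given $W$, the two events defining $C$ are independent. The conditional probability $\pi_-(W)$ of the first is nonincreasing in $W$, and the conditional probability $\pi_+(W)$ of the second is nondecreasing. For an independent copy $W'$ of $W$, we thus have
$$\big(\pi_-(W)-\pi_-(W')\big)\big(\pi_+(W)-\pi_+(W')\big)\le0.$$
Taking expectations gives $C=\mathbb E[\pi_-(W)\pi_+(W)]\le\mathbb E\pi_-(W)\,\mathbb E\pi_+(W)$, which is Chebyshev's association inequality. Altogether,
$$2\Phi(\kappa z)-1\le C\le\Phi(\kappa z)^2. \tag{5}$$

(a) If $R_2/n\to\infty$, then $(p,q)=(1,0)$. So $\kappa=1$ for all three procedures, and $C=2\Phi(z)-1=1-\alpha$.

(b) For EEL, $1\le\kappa\le\sqrt2$. So (5) gives $1-\alpha\le C\le(1-\tilde\alpha/2)^2=1-\tilde\alpha+\tilde\alpha^2/4$.

(c) For FEL, $\kappa=1$. So (5) gives $1-\alpha\le C\le(1-\alpha/2)^2=1-\alpha+\alpha^2/4$. ∎
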